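# Locally Optimal Sets of the Hypervolume Indicator: Non-Convergence, Multiplicity, and the Sharp Factor One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume gradient and Newton methods search for a locally optimal set of $n$ points, and the Hessian matrix can certify that one has been found. This paper asks how much of the Pareto front such a set must capture. On a linear bi-objective front, it captures the whole hypervolume as $n\to\infty$. We prove that on a linear front with three objectives the asymptotic guarantee is exactly one half. Every locally optimal set captures a fraction of at least $1/2-o(1)$, and for every $n$ there are exponentially many sets with negative definite Hessian along the front that capture less than $1/2$. The total number of nondegenerate locally optimal sets is $2^{\Theta(n)}$. On fronts within $C^2$-distance $\eta$ of a plane, the guarantee is $1/2\pm O(\eta)$. This covers every problem whose reference point lies close enough to a regular point of its front. For $m\ge3$ objectives and a linear front, we determine the guarantee up to a factor $e$: arbitrarily many locally optimal points can be worth less than $e$ times a single point.

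## 1 Introduction

| Symbol | Description |
|---|---|
| $m$, $n$ | number of objectives, number of points |
| $Y=(y^{(1)},\dots,y^{(n)})$ | collection of objective vectors |
| $y_{-k}$ | the vector $y$ without its $k$-th coordinate |
| $y>u$ | $y_k>u_k$ for every $k$ |
| $\lvert S\rvert$ | Lebesgue measure in the appropriate dimension |
| $\Omega$, $\Gamma$ | region dominated by the Pareto front, and the front |
| $\mathcal H(Y)$ | hypervolume indicator |
| $F_i^k$, $a_i^k$ | facet of point $i$ orthogonal to axis $k$, and its measure |

*Table 1: Notation.*

We study continuous optimization problems with $m$ objectives and a compact set of attainable objective vectors. It is convenient to maximize and to place the reference point at the origin. Minimization of $f$ with reference point $r$ takes this form after the substitution $y=r-f(x)$. Let $\Omega$ be the set of non-negative vectors that are weakly dominated by an attainable vector. Its maximal elements form the Pareto front $\Gamma$. The hypervolume indicator is
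$$\mathcal H(Y)=\Big|\bigcup_{i=1}^n[0,y^{(i)}]\Big|,$$
and $|\Omega|$ is the hypervolume of the entire front.

Call $Y$ *locally optimal* if $Y\in\Gamma^n$ and $Y$ is a local maximizer of $\mathcal H$ on $\Omega^n$. All its points are thus Pareto optimal, and no small simultaneous movement of them helps. Such sets are the target of hypervolume gradient methods [EDB07, ED14, DMAB20, Emm26] and Newton methods [SSW+20, WED+23]. Deutz, Emmerich and Wang [DEW22] derived the Hessian of $\mathcal H$ for all $m$, with the verification of local optimality as one motivation. What this verification guarantees is measured by
$$\rho_n(\Omega)=\inf\Big\{\frac{\mathcal H(Y)}{|\Omega|}: Y\text{ is locally optimal with }n\text{ points}\Big\}.$$

For globally optimal sets the ratio tends to $1$. On the front $y_1+y_2=1$ the only locally optimal set is equally spaced (see [EDB07, ABBZ09]), so $\rho_n=n/(n+1)$. For three objectives, first results on global optima appear in [ABB10], and numerically optimized sets in [Gla14]. Shang et al. [SIC+21] showed that the usual uniform grids on planar fronts need not be optimal. They, and earlier Beume et al. [BNP+09] for two objectives, studied optimality under the exchange of one point. We are not aware of earlier work that decides whether $\rho_n\to1$ on a linear front with $m\geq3$.

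We call $\Omega$ *$\eta$-flat* if
$$\Omega=\{y\in[0,2]^m:G(y)\le0\},$$
where $G$ is $C^2$, and the function $G(y)-(y_1+\dots+y_m-1)$ and all its first and second partial derivatives are bounded by $\eta$ in absolute value. We always assume $\eta\le1/100$. Then $\Gamma=\{G=0\}$. For $\eta=0$ the front is the standard simplex $\Delta$.

Flat regions occur at every regular point of a front. Suppose that near a Pareto optimal $y^*$ the dominated region is $\{\Phi\le0\}$, with $\Phi\in C^2$ and $g=\nabla\Phi(y^*)>0$. Choose the reference point $r_k=y_k^*-\tau/(mg_k)$ and measure objective $k$ in units of $\tau/g_k$. For small $\tau$, the function $G=\Phi/\tau$ shows that $\Omega$ is $O(\tau)$-flat.

Our main result is that for three objectives and small $\eta$,
$$\frac12-O(\eta)-O\Big(\frac1{\sqrt{\log n}}\Big)\;\le\;\rho_n(\Omega)\;\le\;\frac12+O(\eta).$$

Section 2 expresses the first-order conditions through facet areas. Section 3 treats three objectives: it constructs and counts locally optimal sets and proves the lower bound. Section 4 gives a construction for any number of objectives and for curved fronts. Section 5 contains examples, and Section 6 lists open questions.

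## 2 General Optimality Conditions via Facet Areas

A collection $Z$ is in *general position* if all coordinates are positive and no two points agree in any coordinate. Its sections and facets are
$$S_k(\tau)=\bigcup_{j:\,z^{(j)}_k>\tau}[0,z^{(j)}_{-k}),\qquad F_i^k=[0,z^{(i)}_{-k})\setminus S_k(z^{(i)}_k).$$
The measure $a_i^k=|F_i^k|$ is the partial derivative $\partial\mathcal H/\partial z^{(i)}_k$ [ED14, DEW22]. The facets $F_i^k$ with $z^{(i)}_k>\tau$ partition $S_k(\tau)$. Hence, for each $k$,
$$|S_k(\tau)|=\sum_{i:\,z^{(i)}_k>\tau}a_i^k,\qquad \mathcal H(Z)=\sum_i z^{(i)}_ka_i^k. \tag{1}$$

We do not assume that locally optimal sets are in general position. The following lemma lets us handle ties by approximation.

**Lemma 1.** *Let $\Omega$ be $\eta$-flat, let $Y$ be locally optimal, and put $g^{(i)}=\nabla G(y^{(i)})$. Then $Y$ is a limit of collections $Z\in\Gamma^n$ in general position. There are numbers $A_i>0$ such that $a_i^k(Z)\to A_ig_k^{(i)}$ along every such sequence. In particular,*
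$$m\,\mathcal H(Y)=\sum_iA_i\,g^{(i)}\!\cdot y^{(i)}, \tag{2}$$
*and $\sum_iA_i\le1$ if $m=3$.*

*Proof.* Radial projection is a homeomorphism from $\Delta$ onto $\Gamma$. A repeated point, or a point with a zero coordinate, can therefore be moved slightly to a new positive point of $\Gamma$. This strictly increases $\mathcal H$. So the points of $Y$ are distinct and positive. No coordinate is locally constant on $\Gamma$, so they can be perturbed into general position one at a time.

Define $\overline E_i^k$ by the formula for $F_i^k$, applied to $Y$. Define $E_i^k\subseteq\overline E_i^k$ by also removing $[0,y^{(j)}_{-k})$ for all $j\ne i$ with $y^{(j)}_k=y^{(i)}_k$. No other point weakly dominates $y^{(i)}$, so $|E_i^k|>0$.

Let $k\ne l$ and $0<c<g^{(i)}_l/g^{(i)}_k$. Decrease $y^{(i)}_l$ by $s$, and then increase $y^{(i)}_k$ by $cs$. For small $s>0$ the point stays in $\Omega$. The first move loses $s|E_i^l|$, and the second gains $cs|\overline E_i^k|-O(s^2)$. Local optimality gives
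$$|\overline E_i^k|/g_k^{(i)}\le|E_i^l|/g_l^{(i)}\qquad(k\neq l).$$
Since $E_i^k\subseteq\overline E_i^k$, all these quotients have a common value $A_i$.

Strict inequalities between coordinates of $Y$ persist in nearby $Z$. Every limit point of $a_i^k(Z)$ thus lies between $|E_i^k|$ and $|\overline E_i^k|$, which proves the convergence. Now (2) follows from (1). For $m=3$, (1) also gives $(1-\eta)\sum_iA_i\le(1+\eta)^2/2$. ∎

## 3 Locally Optimal Sets in 3-D

Throughout this section, $m=3$.

### 3.1 Construction and number of nondegenerate sets

Consider the linear front $\Delta$, for which $|\Omega|=1/6$. Call $Y\in\Delta^n$ *nondegenerate* if it is in general position and the restriction of $\mathcal H$ to $\Delta^n$ has zero gradient and negative definite Hessian at $Y$. Such a set is locally optimal, because radial projection onto $\Delta$ does not decrease $\mathcal H$. It attracts both gradient ascent and Newton's method on $\Delta^n$.

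The construction shrinks a given set towards a vertex of $\Delta$ and slides a square plate underneath it. The hypervolume splits into the volume of the plate and that of the shrunken set. This makes the Hessian block diagonal in suitable coordinates. Define
$$t_1=\frac23,\qquad t_{j+1}=\frac2{3-t_j^2}.$$
We have $t_j<1$ and $t_{j+1}-t_j=(1-t_j)^2(2+t_j)/(3-t_j^2)$. So $t_j$ increases to $1$, and $1-t_j\sim2/(3j)$.

**Theorem 1 (Multiplicity).** *For $n\ge2$, the number of nondegenerate $n$-point sets on $\Delta$, up to relabelling, lies between $3\cdot2^{n-2}$ and $16^n$. At least $3\cdot2^{n-2}$ of them satisfy*
$$\frac{\mathcal H(Y)}{|\Omega|}=\frac{t_n^2}{2}<\frac12 .$$

*Proof.* **Construction.** Choose a word $k_2\cdots k_n$ over $\{1,2,3\}$ in which adjacent letters differ. Let $Y_1$ consist of the point $(\frac13,\frac13,\frac13)$. Given $Y_j$, put $k=k_{j+1}$ and $t=t_{j+1}$, and let
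$$Y_{j+1}=\{(1-t)e_k+ty:y\in Y_j\}\cup\{p\},\qquad p_k=1-t,\quad p_l=t/2\ \ (l\ne k).$$
We prove the following by induction:

- $Y_j$ is nondegenerate, and $\mathcal H(Y_j)=t_j^2/12$.
- All coordinates in $Y_j$ are less than $1/2$.
- The largest $l$-th coordinate is $t_j/2$ for $l\ne k_j$ (for every $l$ if $j=1$).

These statements hold for $j=1$. In $Y_{j+1}$, the point $p$ is strictly smallest in coordinate $k$ and strictly largest in the other two. This gives general position and the third statement. Since $k$ differs from the previous letter, the largest $k$-th coordinate is
$$1-t+\frac{t\,t_j}2=\frac12-\frac{(1-t_j)^2}{2(3-t_j^2)}<\frac12 .$$

Now let $t$ vary, replace the two coordinates $t/2$ of $p$ by $t/2\pm x$, and replace $Y_j$ by a variable $Y'\in\Delta^j$. Then $(t,x,Y')$ are smooth local coordinates on $\Delta^{j+1}$. Cutting the dominated region at $y_k=1-t$ gives, near $(t_{j+1},0,Y_j)$,
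$$\mathcal H=(1-t)\Big(\frac{t^2}4-x^2\Big)+t^3\,\mathcal H(Y').$$
For $x=0$ and $Y'=Y_j$, the $t$-derivative is $\frac t4\big(2-(3-t_j^2)t\big)$. So the gradient vanishes at $t=t_{j+1}$, and the value there is $t_{j+1}^2/12$. The Hessian is
$$\operatorname{diag}\big(-\tfrac12,\ -2(1-t_{j+1}),\ t_{j+1}^3\nabla^2\mathcal H(Y_j)\big),$$
with the last block taken along $\Delta^j$. It is negative definite, which completes the induction.

The last added point is the only point that is largest in two coordinates. It reveals $k_n$, and recursively the set reveals the whole word. Hence the $3\cdot2^{n-2}$ words give different sets.

**Upper bound.** We use three known facts about $n$ mutually non-dominated points in general position in $\mathbb R^3$. A non-empty subset is a *Scarf face* if no other subset has the same coordinatewise minimum.

1. The inclusion–exclusion formula for $\mathcal H$ remains valid when restricted to the Scarf faces [BPS98].
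2. The points are the inner vertices of a plane triangulation with three extra outer vertices. The Scarf faces are its vertices, edges and facial triangles that avoid the outer vertices. The triangulation carries a Schnyder wood, a certain orientation and 3-colouring of its inner edges. In it, an edge $p\to q$ of colour $k$ between inner vertices means that $q_k<p_k$ and $q_{-k}>p_{-k}$ [Mil02, Fel03].
3. Schnyder woods of triangulations with $n$ inner vertices are, up to isomorphism, in bijection with pairs of non-crossing Dyck paths of length $2n$ [Bon05]. In particular, there are at most $16^n$.

The wood determines which point attains each coordinate minimum in each Scarf face. It therefore determines the cubic polynomial that equals $\mathcal H$ near the set.

Suppose that two different nondegenerate sets had isomorphic woods. After relabelling, they would be strict local maximizers of the same cubic on $\Delta^n$. Its restriction to the line through them would have degree at most three and two strict local maxima, which is impossible. (This property of cubics is familiar; see [AZ22].) ∎

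### 3.2 The sharp factor one half

The lower bound has two ingredients. First, we push apart the three facets that meet at a concave corner of the dominated region. The second-order condition along this direction shows that the hypervolume is large if the corner is close to the front. Second, the first-order conditions force some corner to be close to the front when $n$ is large.

Let $Z\in\Gamma^n$ be in general position. For $u\ge0$, put
$$\beta_k(u)=\max\big(\{0\}\cup\{z_k:z\in Z,\ z_{-k}>u_{-k}\}\big).$$
Let $U$ be the closed set of all $u\ge0$ such that no $z\in Z$ satisfies $z>u$. For each $k$, we have $u\in U$ if and only if $u_k\ge\beta_k(u)$.

We call the minimal elements of $U$ *inner corners*. They are the local upper bounds of [KLV15], in the maximization convention. An inner corner $v$ satisfies $v_k=\beta_k(v)$ for all $k$, so there are finitely many. Every $u\in U$ lies above some inner corner $v$. Since $\beta_k$ is non-increasing, this corner satisfies
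$$v_k\ge\beta_k(u)\qquad(k=1,2,3). \tag{3}$$

Fix an inner corner $v$, and let $T_i=\{k:z_k^{(i)}>v_k\}$. This set has at most two elements, since $v\in U$. It is not empty, since otherwise $v_3>0$ and the point attaining $\beta_3(v)$ would dominate $z^{(i)}$. Counting modulo $3$, there is a unique index $k(i)\notin T_i$ with $k(i)-1\in T_i$.

The following deformation is a variant of increasing one face weight in the description of coplanar orthogonal surfaces by Felsner and Zickfeld [FZ08].

**Lemma 2.** *Let $0<s\le1$ and $0\le h'\le h$. Let $0\le h_i\le h$ for all $i$, with $h_i\le h'$ whenever $T_i$ has two elements. Put*
$$d^{(i)}=s\sum_{k\in T_i}e_k+h_ie_{k(i)},\qquad W=(z^{(i)}+d^{(i)})_{i=1}^n .$$
*Then*
$$\mathcal H(W)\ge\mathcal H(Z)+\sum_{i,k}a_i^kd_k^{(i)}+s^2(v_1+v_2+v_3)-54hh'.$$

*Proof.* **Inserting three slabs.** Let $\sigma_k(x)=x$ for $x\le v_k$, and $\sigma_k(x)=x+s$ otherwise. Let $\sigma$ apply these maps coordinatewise. Let $\nu_k$ be Lebesgue measure plus a point mass $s$ at $v_k$, so that $\nu_k([0,x))=\sigma_k(x)$. By inclusion–exclusion,
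$$\mathcal H(\sigma Z)=(\nu_1\otimes\nu_2\otimes\nu_3)\Big(\bigcup_i[0,z^{(i)})\Big).$$
Expand in powers of $s$. The linear coefficient is $\sum_k|S_k(v_k)|$, and the quadratic coefficient is $\sum_k\beta_k(v)$. The cubic coefficient vanishes because $v\in U$. By (1),
$$\mathcal H(\sigma Z)=\mathcal H(Z)+s\sum_i\sum_{k\in T_i}a_i^k+s^2(v_1+v_2+v_3). \tag{4}$$

**Adding prisms.** For each $i$, with $k=k(i)$, define
$$P_i=\{x:\ x_{-k}\in\sigma(F_i^k),\ z_k^{(i)}<x_k<z_k^{(i)}+h_i\}.$$
This prism has volume $h_ia_i^k$ and is dominated by $W$. It misses every box $[0,\sigma z^{(j)})$. Indeed, a common point would give $z^{(j)}_k>z^{(i)}_k$ and $z^{(j)}_{-k}>u$ for some $u\in F_i^k$, contrary to the definition of the facet.

Prisms with the same direction $k$ have disjoint bases. Let $R_k$ be the union of those for which $T_i$ has one element, and $R_k'$ the union of those for which it has two. It remains to bound the overlaps between different directions.

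**The sets $R_1,R_2,R_3$ are disjoint.** A prism in $R_1$ has $T_i=\{3\}$. Every $(u_2,u_3)\in F_i^1$ then has $u_2<v_2$. It also has $u_3\ge v_3$, since otherwise it would be covered by the point attaining $\beta_3(v)$. Using cyclic symmetry,
$$R_1\subseteq\{x_2<v_2,\ x_3\ge v_3\},\quad R_2\subseteq\{x_3<v_3,\ x_1\ge v_1\},\quad R_3\subseteq\{x_1<v_1,\ x_2\ge v_2\}.$$
These regions are pairwise disjoint.

**The other overlaps.** Let $Q_1\in\{R_1,R_1'\}$ and $Q_2\in\{R_2,R_2'\}$, with prism heights at most $b_1$ and $b_2$. A line in direction $k$ meets $Q_k$ in length at most $b_k$.

Fix a plane $x_3=\tau$ that meets $Q_2$, so that $\tau\in[0,3]$. Among the indices $j$ of prisms in $Q_2$ with $\sigma_3(z_3^{(j)})>\tau$, choose the one with the largest $z_2^{(j)}$. Call this value $\omega$.

A point $x\in Q_1\cap Q_2$ in this plane has $x_1<v_1+b_1$ and $x_2<\omega+b_2$. Since $1\in T_j$ and $x\notin[0,\sigma z^{(j)})$, it has $x_1>v_1$ or $x_2\ge\omega$. The strip $v_1<x_1<v_1+b_1$ meets $Q_2$ in area at most $b_1b_2$. The strip $\omega\le x_2<\omega+b_2$ meets $Q_1$ in area at most $b_1b_2$. Integration over $\tau$ gives $|Q_1\cap Q_2|\le6b_1b_2$.

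The same holds for the other two pairs of directions. Nine pairs of sets involve a primed set, and each overlaps in volume at most $6hh'$. So the prisms add at least $\sum_ih_ia_i^{k(i)}-54hh'$ to (4). ∎

For a locally optimal $Y$, call $v$ a *limit corner* if it is a limit of inner corners of collections $Z\to Y$ as in Lemma 1.

**Lemma 3.** *Let $\Omega$ be $\eta$-flat, and let $v$ be a limit corner of a locally optimal $Y$. Then, for an absolute constant $C$,*
$$12\,\mathcal H(Y)\ge v_1+v_2+v_3-C\eta .$$

*Proof.* Pass to a subsequence along which the sets $T_i$ are constant. Put $\kappa=2+10\eta$. For each $i$, write $y=y^{(i)}$ and $g=g^{(i)}$, and choose $h_i$ in $d=d^{(i)}$ so that
$$g\cdot d=\kappa s\,g\cdot y-20\eta s^2. \tag{5}$$
We have $|g_k-1|\le\eta$ and $(1-\eta)^2\le g\cdot y\le(1+\eta)^2$. Hence
$$\kappa\,g\cdot y-\sum_{k\in T_i}g_k$$
lies in $[3\eta,19\eta]$ if $T_i$ has two elements, and in $[1,1+19\eta]$ otherwise. For small $s$, the hypotheses of Lemma 2 therefore hold with $h=2s$ and $h'=20\eta s$.

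Apply that lemma and let $Z\to Y$ with $s$ fixed. By Lemma 1 and (5), the collection $W=(y^{(i)}+d^{(i)})_i$ satisfies
$$\mathcal H(W)\ge(1+3\kappa s)\mathcal H(Y)+s^2(v_1+v_2+v_3-2180\eta). \tag{6}$$

Next we check that $w=(y+d)/(1+\kappa s)$ lies in $\Omega$. We have $w-y=(d-\kappa sy)/(1+\kappa s)$, so $\|w-y\|_1\le6s$. Taylor's theorem and (5) give, for small $s$,
$$G(w)\le-\frac{20\eta s^2}{1+\kappa s}+18\eta s^2\le0 .$$
Local optimality now yields $\mathcal H(W)\le(1+\kappa s)^3\mathcal H(Y)$ for small $s$. Compare this with (6). The constant and linear terms cancel, leaving
$$3\kappa^2\mathcal H(Y)\ge v_1+v_2+v_3-2180\eta .$$
Finally, $3\kappa^2=12+O(\eta)$ and $\mathcal H(Y)\le1$. ∎

A large number of points does not by itself produce a corner near the front, because the points may crowd along a short curve. To exclude this, we follow the curve to its end and compare facet areas along the way.

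**Lemma 4.** *Let $\Omega$ be $\eta$-flat. Every locally optimal set with $n\ge2$ points has a limit corner $v$ with*
$$v_1+v_2+v_3\ge1-\eta-\frac7{\sqrt{\log n}} .$$

*Proof.* Take $Z\to Y$ as in Lemma 1. Let $\theta(Z)\le2$ be the least value of $\|p-v\|_1$ over points $p\in Z$ and inner corners $v\le p$. Along a subsequence, $\theta(Z)\to\theta^*$ and the minimizing corners converge. Their limit has coordinate sum at least $1-\eta-\theta^*$. So it suffices to show that $\log n\le37/\theta^2$ whenever $0<\theta<\theta^*$.

Fix such a $\theta$ and a collection $Z$ with $\theta(Z)\ge\theta$. By (3),
$$\sum_k\big(p_k-\beta_k(u)\big)\ge\theta\qquad\text{whenever } u\in U,\ p\in Z,\ u\le p. \tag{7}$$
For $p=z^{(i)}$, write $a^k(p)=a_i^k$ and $A(p)=A_i$. Let $\ell_k(p)=p_k-\beta_k(p)$. These are the lengths of the three edges at $p$, which are entries of the Hessian [DEW22]. The first facet of $p$ lies in $[\beta_2(p),p_2)\times[\beta_3(p),p_3)$. Hence $a^1(p)\le\ell_2(p)\ell_3(p)$, and likewise for the other facets.

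**Step 1: at most one edge is short.** For small $\xi>0$, the point $u=(p_1-\xi,p_2-\xi,p_3)$ has $\beta_3(u)=p_3$, so it lies in $U$. Since $\beta_k(u)\ge\beta_k(p)$, (7) gives $\ell_1(p)+\ell_2(p)\ge\theta$. By symmetry,
$$\ell_k(p)+\ell_l(p)\ge\theta\qquad(k\ne l). \tag{8}$$
Call $q\in Z$ *wide* if $\ell_1(q),\ell_2(q)\ge\theta/2$. Any given point is wide after a permutation of the coordinates.

**Step 2: moving upwards.** Put $\delta=\theta/8$. Suppose that $q$ is wide and $a^3(q)<\delta^2$. The square $(q_1-\delta,q_1)\times(q_2-\delta,q_2)$ is then not contained in the third facet of $q$. So some $c\in Z$ satisfies
$$c_1>q_1-\delta,\qquad c_2>q_2-\delta,\qquad c_3>q_3 .$$
Choose such a $c$ with least $c_3$.

If $c_2>q_2$, then $\ell_1(q)<\delta$, which is false. The same argument excludes $c_1>q_1$. Hence $d_k=q_k-c_k\in(0,\delta)$ for $k=1,2$. Put $\varepsilon=c_3-q_3$. Since $G(c)=G(q)$, the gradient $\gamma$ of $G$ at some point between $c$ and $q$ satisfies
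$$\gamma_3\varepsilon=\gamma_1d_1+\gamma_2d_2. \tag{9}$$
Thus $\varepsilon\le\theta/2$ and $\|c-q\|_1\le3\varepsilon$.

No point of $Z$ is strictly larger than $\bar c=(c_1,c_2,q_3)$, since it would either dominate $c$ or contradict the choice of $c$. Consequently $\ell_3(c)=\varepsilon$, and $c$ is wide by (8).

**Step 3: comparing the facets of $q$ and $c$.** Put $L_k=c_k-\beta_k(\bar c)$ for $k=1,2$. These numbers are positive, by the last paragraph and general position.

For $0<\xi<L_2$, the point $u=(c_1,c_2-\xi,q_3)$ lies in $U$. It has $\beta_1(u)\ge c_1$, $\beta_2(u)=c_2-L_2$ and $\beta_3(u)\ge q_3$. Applying (7) with $p=c$ gives $L_2+\varepsilon\ge\theta$. So $L_2\ge\theta/2$, and likewise $L_1\ge\theta/2$.

The third facet of $q$ contains the disjoint rectangles $(c_1,q_1)\times(c_2-L_2,c_2)$ and $(c_1-L_1,c_1)\times(c_2,q_2)$. Therefore
$$a^3(q)\ge d_1L_2+d_2L_1,\qquad a^1(c)\le\varepsilon\ell_2(c),\qquad a^2(c)\le\varepsilon\ell_1(c). \tag{10}$$

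Let $\mu=|S_3(q_3)|-|S_3(c_3)|$. We claim that
$$\ell_k(c)\le e^{8\mu/\theta^2}L_k\qquad(k=1,2). \tag{11}$$
Take $k=2$, and assume $\ell_2(c)>L_2$, since otherwise there is nothing to prove. Then $\beta_2(\bar c)$ is attained by a point $b\in Z$ with
$$b_1>c_1,\qquad b_2=c_2-L_2,\qquad q_3<b_3<c_3 .$$
From $G(b)=G(c)$ we get $b_1-c_1\ge L_2/2$. The rectangle $(c_1,b_1)\times(\beta_2(c),b_2)$ lies in $S_3(q_3)$ and misses $S_3(c_3)$. Hence $(\ell_2(c)-L_2)L_2/2\le\mu$. So $\ell_2(c)/L_2\le1+8\mu/\theta^2$, which proves (11).

**Step 4: iteration.** By Lemma 1, all quotients $a^k(p)/(A(p)\partial_kG(p))$ lie in $[\zeta^{-1},\zeta]$, where $\zeta\to1$ as $Z\to Y$. Between $c$ and $q$, each partial derivative of $G$ changes by at most $3\eta\varepsilon$, and hence by a factor of at most $e^{\varepsilon/2}$. Together with (9), (10) and (11), this gives
$$A(q)\ge\zeta^{-2}\exp(-8\mu/\theta^2-\varepsilon)\,A(c).$$

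Start at any point, permute the coordinates so that it is wide, and repeat Step 2. The third coordinate increases each time. After fewer than $n$ steps we therefore reach a point with $a^3\ge\delta^2$, and so with $A\ge\delta^2/(2\zeta)$.

Both $\mu$ and $\varepsilon$ telescope along this path: $\sum\mu\le|S_3(0)|\le1$ and $\sum\varepsilon\le2$. Letting $Z\to Y$, we obtain
$$A_i\ge\frac{\theta^2}{128}\,e^{-2-8/\theta^2}\qquad\text{for every }i.$$
Since $\sum_iA_i\le1$, it follows that $n\le10^3e^{9/\theta^2}$. As $\theta\le2$, this gives $\log n\le37/\theta^2$. ∎

**Theorem 2 (Sharp factor for three objectives).** *There are absolute constants $C,\eta_0>0$ such that every $\eta$-flat $\Omega\subset\mathbb R^3$ with $\eta\le\eta_0$ satisfies, for all $n\ge2$,*
$$\frac12-C\eta-\frac4{\sqrt{\log n}}\;\le\;\rho_n(\Omega)\;\le\;\frac12+C\eta .$$
*For the linear front, $\rho_n<1/2$ for every $n$, and $\rho_n\to1/2$.*

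*Proof.* The lower bound follows from Lemmas 3 and 4 and $|\Omega|\le(1+\eta)^3/6$. The upper bound follows from the construction in Theorem 1 for $\eta=0$, and from Corollary 4.1 below in general. ∎

### 3.3 A bound in terms of the gradient

The error term in Theorem 2 decays slowly because the facet areas may be very unequal. If all of them are small, the first-order conditions give a better estimate.

**Theorem 3.** *Let $Y$ be a stationary point of $\mathcal H$ on $\Delta^n$ in general position. Then*
$$\frac{\mathcal H(Y)}{|\Omega|}\ge\frac12-\gamma,\qquad \gamma=\max_{i,k}\sqrt{a_i^k}.$$

*Proof.* Stationarity means $a_i^1=a_i^2=a_i^3=A_i$. Let $\varepsilon$ be the distance from $y^{(i)}_3$ to the next lower third coordinate, or to $0$ if there is none. The prism $F_i^3\times(y_3^{(i)}-\varepsilon,y_3^{(i)})$ is covered only by point $i$. Its two lateral projections therefore lie in $F_i^1$ and $F_i^2$. So both coordinate projections of $F_i^3$ have length at most $A_i/\varepsilon$. This gives $A_i\le(A_i/\varepsilon)^2$, and hence $\varepsilon\le\gamma$. The same holds in every coordinate.

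Let $p^k$ be the point with least $k$-th coordinate, so $p^k_k\le\gamma$. The three numbers $p^k_l+p^l_k$ with $k<l$ sum to at most $3$. After permuting coordinates, $u=p^1_2$ and $u'=p^2_1$ satisfy $u\le u'$ and $u+u'\le1$.

Let $w_k(\tau)$ be the largest $k$-th coordinate among the points with $y_3>\tau$, or $0$ if there is none. By (1), each coordinate projection of the dominated region has area $\sum_iA_i=3\mathcal H(Y)$. Adding two of them gives
$$6\mathcal H(Y)=\int_0^1\big(w_1(\tau)+w_2(\tau)\big)\,d\tau .$$

Put $x=1-\gamma-\tau$. If $x>u$, then $p^1_3>\tau$. The lowest point above $\tau$ has height at most $\tau+\gamma$, so $w_1+w_2\ge x$. If $x>u'$, then also $p^2_3>\tau$, so $w_1+w_2\ge\max(x,u+u')$.

These lower bounds are at most $1$. Their integral over $x\in[0,1]$ is $(1-u^2)/2+u^2/2=1/2$. Restricting to $x\le1-\gamma$ loses at most $\gamma$. ∎

## 4 Locally Optimal Sets in the General $m$-Dimensional Case

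Suppose that the first $m-1$ objectives order a set of points in the same way. Then the hypervolume sees only their product and the last objective. Since orderings persist under small perturbations, an optimum of this bi-objective problem is locally optimal for the original problem.

Let $\pi(y)=y_1\cdots y_{m-1}$ and $\psi(y)=(\pi(y),y_m)$. Let $K$ be the set of positive $y\in\Omega$ for which $\psi(y)$ is Pareto optimal in $\psi(\Omega)$. Note that $K\subseteq\Gamma$. Let $\alpha(\tau)$ be the maximum of $\pi$ on $\Omega\cap\{y_m=\tau\}$, or $0$ if this section is empty.

**Theorem 4 (Locally optimal sets on a curve).** *Suppose that $K$ is infinite, and that any two distinct points of $K$ can be named $y,y'$ so that*
$$y_m<y'_m\qquad\text{and}\qquad y_{-m}>y'_{-m}. \tag{12}$$
*Then for every $n$ there is a locally optimal $Y\in K^n$ in general position with*
$$\mathcal H(Y)\le\int_0^\infty\alpha(\tau)\,d\tau .$$

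*Proof.* Let $\mathcal H_2$ be the bi-objective hypervolume. By compactness, $\mathcal H_2(\psi Y)$ has a maximizer on $\Omega^n$. Replacing points by better ones, we may take $Y\in K^n$. Its points are distinct, because replacing a duplicate by a new point of $K$ would increase $\mathcal H_2$.

Number the points by increasing last coordinate, and put $y_m^{(0)}=0$. By (12), $Y$ is in general position and each section $S_m(\tau)$ is a single box. Therefore
$$\mathcal H(Y)=\sum_{i=1}^n\big(y_m^{(i)}-y_m^{(i-1)}\big)\,\pi(y^{(i)})=\mathcal H_2(\psi Y).$$
The inequalities in (12) are strict, so this identity holds throughout a neighbourhood of $Y$. Thus $Y$ is locally optimal. Finally, $|S_m(\tau)|\le\alpha(\tau)$ for all $\tau$. ∎

**Corollary 4.1.** *For every $m\ge3$ there are $C_m,\eta_m>0$ such that every $\eta$-flat $\Omega\subset\mathbb R^m$ with $\eta\le\eta_m$ satisfies, for all $n$,*
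$$\rho_n(\Omega)\le\frac{(m-1)!}{(m-1)^{m-1}}+C_m\eta .$$

*Proof.* Since $\nabla G>0$, the function $\alpha$ is strictly decreasing where it is positive. So each section with $0<\tau<1-\eta$ contains a point of $K$, and $K$ is infinite.

A point $y\in K$ maximizes $\pi$ in its section. By the Lagrange condition, $y_k\partial_kG(y)$ has the same value $\lambda(y)$ for all $k<m$. Consider
$$\Psi(y)=\big(y_1\partial_1G(y),\dots,y_{m-1}\partial_{m-1}G(y),\,G(y)\big).$$
Its Jacobian differs entrywise by at most $3\eta$ from that of the invertible map $y\mapsto(y_1,\dots,y_{m-1},\sum_ky_k)$. For $y,y'\in K$, let $M$ be the average of this Jacobian over the segment between them. Then
$$M(y-y')=\big(\lambda(y)-\lambda(y')\big)(1,\dots,1,0)^\top .$$
For small $\eta$, the vector $y-y'$ is therefore a multiple of $(1,\dots,1,1-m)^\top+O_m(\eta)$. This proves (12).

By the arithmetic–geometric mean inequality,
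$$\int_0^\infty\alpha\le\int_0^{1+\eta}\Big(\frac{1+\eta-\tau}{m-1}\Big)^{m-1}d\tau=\frac{(1+\eta)^m}{m(m-1)^{m-1}} .$$
Now divide by $|\Omega|\ge(1-\eta)^m/m!$. ∎

**Corollary 4.2.** *For the linear front with $m\geq3$ objectives and every $n$,*
$$\frac{m!}{m^m}\le\rho_n\le\frac{(m-1)!}{(m-1)^{m-1}}<e\,\frac{m!}{m^m}.$$
*The left-hand side is the ratio attained by the best single point.*

*Proof.* Only the lower bound remains. By (1) and Lemma 1, every coordinate projection of the dominated region has measure $\sum_iA_i=m\mathcal H(Y)$. The Loomis–Whitney inequality [LW49] bounds $\mathcal H(Y)^{m-1}$ by the product of these $m$ measures. Hence $\mathcal H(Y)\ge m^{-m}$. ∎

## 5 Numerical Examples

The following examples have $m=3$ and can be checked by hand.

- **Example 1.** The one-letter word $3$ gives $Y_2=\frac1{23}\{(6,6,11),(9,9,5)\}$, with $\mathcal H=27/529$.

- **Example 2.** The word $31$ gives
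$$Y_3=\tfrac1{1263}\{(481,276,506),\ (619,414,230),\ (205,529,529)\}.$$
Each point has three facets of equal area, namely $76176$, $95220$ and $108445$ in units of $1263^{-2}$. The set captures about $35.1\%$ of $|\Omega|$. The three permutations of $(\frac12,\frac14,\frac14)$ capture $37.5\%$. So non-global local optima already occur for $n=3$.

- **Example 3.** For $n=10$, Theorem 1 gives $768$ nondegenerate sets, each capturing about $44.2\%$. Increasing $n$ never raises this value to $50\%$.

- **Example 4.** The benchmark DTLZ1, with its nadir point as reference point, has $\Omega=\{y\in[0,\frac12]^3:y_1+y_2+y_3\le1\}$ and $|\Omega|=5/48$. All coordinates in the construction of Theorem 1 are below $1/2$. These sets are therefore locally optimal for DTLZ1 as well, and they capture less than $4/5$.

- **Example 5.** Let $\Omega$ be the non-negative part of the unit ball. Then $K$ is the arc $y_1=y_2$ on the sphere, and (12) holds. The largest anchored rectangle fills $2/\pi$ of a quarter disc. Theorem 4 gives $\rho_n\le2/\pi$ for every $n$.

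## 6 Discussion and Outlook

With three or more objectives, a large set of Pareto optimal points can pass the second-order test and still miss a fixed part of the hypervolume. The results are as follows.

1. For three objectives, the asymptotic guarantee is exactly $1/2$ on the linear front, and $1/2\pm O(\eta)$ on $\eta$-flat fronts (Theorem 2).
2. The linear three-objective front carries $2^{\Theta(n)}$ nondegenerate locally optimal sets. Exponentially many of them stay below $1/2$ (Theorem 1).
3. On that front, stationary sets in general position with small facet areas already obey the same guarantee (Theorem 3).
4. Non-convergence occurs for every $m\ge3$ and on curved fronts. On the linear front, the guarantee is within a factor $e$ of the value of one point (Theorem 4 and its corollaries).

Non-local moves remove the obstruction on the linear three-objective front. Among $n$ points, one contributes at most $1/(6n)$. If $u\in\Omega$ is not dominated and $t=1-\sum_ku_k$, then adding the point $u+\frac t3(1,1,1)$ gains at least $t^3/27$. A set that cannot be improved by relocating one point therefore captures a fraction $1-O(n^{-1/3})$. This is a reason to combine Newton steps with relocation steps.

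Several questions remain open.

1. On the linear three-objective front, $1/2-\rho_n$ lies between the orders $1/n$ and $1/\sqrt{\log n}$. Is $\rho_n=t_n^2/2$ for every $n$?
2. The lower bound of Theorem 2 needs a nearly flat front. Does $\liminf_n\rho_n(\Omega)\ge1/2$ hold for every convex $\Omega\subset\mathbb R^3$?
3. Is the upper bound in Corollary 4.2 asymptotically exact for $m\ge4$?
4. We have not estimated the basins of attraction. Does hypervolume ascent from a random initial set capture the whole front as $n\to\infty$?

## References

[ABB10] A. Auger, J. Bader, D. Brockhoff. Theoretically investigating optimal μ-distributions for the hypervolume indicator: first results for three objectives. *PPSN XI*, 2010.

[ABBZ09] A. Auger, J. Bader, D. Brockhoff, E. Zitzler. Theory of the hypervolume indicator: optimal μ-distributions and the choice of the reference point. *FOGA*, 2009.

[AZ22] A. A. Ahmadi, J. Zhang. Complexity aspects of local minima and related notions. *Adv. Math.* 397, 2022.

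[BNP+09] N. Beume, B. Naujoks, M. Preuss, G. Rudolph, T. Wagner. Effects of 1-greedy S-metric-selection on innumerably large Pareto fronts. *EMO*, 2009.

[Bon05] N. Bonichon. A bijection between realizers of maximal plane graphs and pairs of non-crossing Dyck paths. *Discrete Math.* 298, 2005.

[BPS98] D. Bayer, I. Peeva, B. Sturmfels. Monomial resolutions. *Math. Res. Lett.* 5, 1998.

[DEW22] A. H. Deutz, M. T. M. Emmerich, H. Wang. The hypervolume indicator Hessian matrix: analytical expression, computational time complexity, and sparsity. arXiv:2211.04171, 2022.

[DMAB20] T. M. Deist, S. C. Maree, T. Alderliesten, P. A. N. Bosman. Multi-objective optimization by uncrowded hypervolume gradient ascent. *PPSN XVI*, 2020.

[ED14] M. Emmerich, A. Deutz. Time complexity and zeros of the hypervolume indicator gradient field. *EVOLVE III*, Springer, 2014.

[EDB07] M. Emmerich, A. Deutz, N. Beume. Gradient-based/evolutionary relay hybrid for computing Pareto front approximations maximizing the S-metric. *Hybrid Metaheuristics*, 2007.

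[Emm26] M. T. M. Emmerich. Nonsmooth set-gradient ascent to the Pareto front via layered hypervolume and magnitude indicators. arXiv:2605.13468, 2026.

[Fel03] S. Felsner. Geodesic embeddings and planar graphs. *Order* 20, 2003.

[FZ08] S. Felsner, F. Zickfeld. Schnyder woods and orthogonal surfaces. *Discrete Comput. Geom.* 40, 2008.

[Gla14] T. Glasmachers. Optimized approximation sets for low-dimensional benchmark Pareto fronts. *PPSN XIII*, 2014.

[KLV15] K. Klamroth, R. Lacour, D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European J. Oper. Res.* 245, 2015.

[LW49] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.

[Mil02] E. Miller. Planar graphs as minimal resolutions of trivariate monomial ideals. *Doc. Math.* 7, 2002.

[SIC+21] K. Shang, H. Ishibuchi, W. Chen, Y. Nan, W. Liao. Hypervolume-optimal μ-distributions on line/plane-based Pareto fronts in three dimensions. arXiv:2104.09736, 2021.

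[SSW+20] V. A. Sosa Hernández, O. Schütze, H. Wang, A. Deutz, M. Emmerich. The set-based hypervolume Newton method for bi-objective optimization. *IEEE Trans. Cybern.* 50, 2020.

[WED+23] H. Wang, M. Emmerich, A. Deutz, V. A. Sosa Hernández, O. Schütze. The hypervolume Newton method for constrained multi-objective optimization problems. *Math. Comput. Appl.* 28, 2023.
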